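# Conditioning of wavelet phase retrieval for 1/f noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how stably a typical signal of length $N$ is determined by its scalogram. The condition number of a signal is the largest ratio, over all competitors, between the $\ell^2$ error on the signal and the $\ell^2$ error on the sampled moduli.

For Cauchy wavelets and Gaussian noises with spectrum $1/f^\beta$, there is a transition at pink noise. The condition number is of order $N^{(1-\beta)/2}$ when $\beta<1$, and is $\exp(\Theta(\sqrt{\log N}))$ when $\beta\ge1$. The lower bounds also hold for Morlet wavelets.

The upper bounds come from a deterministic Lipschitz estimate that allows the scalogram to vanish. It also shows that Weierstrass functions have bounded condition numbers, and that a faint pink noise makes the condition number of any bounded signal subpolynomial.

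## I. Introduction

Resynthesizing a sound from its scalogram, the modulus of its wavelet transform, is a phase retrieval problem. For Cauchy wavelets, the solution is unique up to a global phase [2]. However, stability is not uniform over signals in infinite dimension [2, 3]. The relevant quantity is therefore the condition number $\kappa(f)$ of a given signal $f$.

Waldspurger [1] investigated stability numerically. The most favorable signals for her algorithm are Gaussian processes with Fourier coefficients $X_k/\sqrt{k+1}$, a normalization chosen to balance the energy between scales. For these signals, outliers aside, the error on the signal stays below 30 times the error on the modulus. This suggests two questions. Does the worst possible ratio remain bounded when the length grows? Does the exponent in $\sqrt{k+1}$ matter?

Existing stability results fall into two families. The first relies on complex analysis. Mallat and Waldspurger [2] prove stability up to slowly varying phases, in regions where the modulus is not small. Stability up to a constant phase is obtained in [4] for Cauchy wavelets, on suitable subdomains, and in [5] for the Gabor transform. Both results use a two-dimensional continuum of measurements, and measure the error in a Sobolev norm. Estimates in $L^2$ appeared only recently [6], for the short-time Fourier transform at finite sums of Hermite functions.

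The second family relies on graphs. In [7], local problems are assumed to be stable and are glued together. For short windows and complex signals without holes, the resulting constant is linear in $N$, and this is optimal. The framework of [8] includes wavelets, but gives only lower bounds in the complex case. To our knowledge, the order of $\kappa$ was not known for any stationary random signal.

In this article, we determine it for $1/f^\beta$ noises, and find that the model of [1] is exactly critical. For $\beta<1$, the order of $\kappa$ is given by a slow modulation of the whole signal. For $\beta\ge1$, the order of $\log\kappa$ is given by a rare event. Somewhere, the noise nearly vanishes over about $\sqrt{\log N}$ samples, except for an isolated burst whose sign is almost invisible in the scalogram.

The upper bounds rest on two ideas.

- The reformulation of [1], written at two consecutive scales, yields a relation that is linear in the competitor. We propagate it along paths that avoid the zeros of the wavelet transform. The losses at the different scales then add up instead of multiplying.
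- Analytic continuation gives only a Hölder estimate, under an a priori bound. We take for this bound the very quantity to be estimated, a Wronskian. The estimate then becomes Lipschitz.

Several ingredients are borrowed. The periodicity that follows from two scales is the basis of the uniqueness proof in [2]. Eliminating a common factor between two products is the cross-relation method of [9]. Differentiating the quotient of two transforms, and counting zeros with Jensen's formula, comes from [5]. Small deviation probabilities comparable to ours are computed in [10]. The rare event is analogous to those that produce Lifshitz tails for random operators.

Section II contains the definitions, and Section III the results. We prove the deterministic estimate in Section IV and apply it in Section V. Section VI gives the lower bounds.

## II. Definitions and assumptions

The length $N$ is even and sufficiently large. We set $\omega_k=2\pi k/N$ and $\hat f[k]=\sum_nf[n]e^{-i\omega_kn}$. Signals belong to the space $\mathcal A$ of analytic signals with zero mean: $\hat f$ is supported in $\{1,\dots,N/2\}$.

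We fix $a>1$ and $y_0>0$. Let $y_j=a^jy_0$, and let $J$ be the first index such that $y_J\ge N$. The wavelet transform is
$$Wf=(f\star\psi_j)_{0\le j\le J},\qquad \hat\psi_j[k]=\hat\psi(y_j\omega_k).$$
Unless otherwise stated, $\psi$ is a Cauchy wavelet: $\hat\psi(\omega)=\omega^pe^{-\omega}$, with $p>0$. The sum $\sum_j|\hat\psi_j[k]|^2$ is bounded above and below, so $\|Wf\|_2\asymp\|f\|_2$. Moreover,
$$f\star\psi_j[n]=y_j^pF_f(n+iy_j),\qquad F_f(z)=\frac1N\sum_{k=1}^{N/2}\hat f[k]\,\omega_k^pe^{i\omega_kz}.$$

The *condition number* $\kappa(f)$ is the smallest constant such that
$$\forall g\in\mathcal A,\qquad \min_{\phi\in\mathbb R}\|g-e^{i\phi}f\|_2\le\kappa(f)\,\big\||Wg|-|Wf|\big\|_2 .$$
Up to a bounded factor, it is the supremum of the ratio of errors studied in [1]. If the scalogram of $f$ is corrupted by any perturbation of norm $\varepsilon$, every least squares reconstruction is within $2\kappa(f)\varepsilon$ of $f$, up to a global phase.

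We fix $\beta\in[0,2p+1)$ and set
$$\gamma=\frac{1-\beta}2\le\frac12,\qquad s=p+\gamma>0 .$$
The *$1/f^\beta$ noise* $b_\beta\in\mathcal A$ is defined by $\hat b_\beta[k]=\sqrt N\,\omega_{k+1}^{-\beta/2}X_k$, where the $X_k$ are independent standard complex Gaussian variables. As $\kappa$ is invariant under scalar multiplication, $b_1$ is the model of [1]. We have
$$F_{b_\beta}(z)=\sum_k\sqrt{\mu_k}X_ke^{i\omega_kz},\qquad \mu_k=\frac{\omega_k^{2p}\,\omega_{k+1}^{-\beta}}N\asymp\frac{\omega_k^{2s-1}}N. \tag{1}$$

The positive constants $c,C$ may change from line to line. They depend only on $\psi,a,y_0,\beta$, and on the parameter $A$ introduced below.

## III. Conditioning of the inverse problem

**Theorem III.1.**

1. *If $0\le\beta<1$, then for any $\varepsilon>0$ there is $C_\varepsilon$ such that, for $N$ large, with probability at least $1-\varepsilon$,*
$$C_\varepsilon^{-1}N^{(1-\beta)/2}\le\kappa(b_\beta)\le C_\varepsilon N^{(1-\beta)/2}.$$
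2. *If $1\le\beta<2p+1$, then with probability at least $1-N^{-c}$,*
$$e^{c\sqrt{\log N}}\le\kappa(b_\beta)\le e^{C\sqrt{\log N}}.$$

*Both lower bounds also hold for the Morlet ($p=1$) and Laplacian ($p=2$) wavelets of [1].*

For the upper bounds, we need only one property of the noise. Given $A\ge0$ and $t\ge1$, we set
$$L(y)=t+A\sqrt{\log^+\frac N{1+y}},\qquad M(y)=e^{L(y)}.$$
We say that $f$ is *$(A,t)$-regular* if, for all $x\in\mathbb R$,

- **(R1)** $|F_f(x+iy)|\le M(y)(1+y)^{-s}$ for all $y\ge0$;
- **(R2)** $\max_{|u|\le y_j}|F_f(x+u+iy_j)|\ge M(y_j)^{-1}y_j^{-s}$ whenever $L(0)\le y_j\le N$.

Condition (R2) allows zeros. It only prevents the scalogram from being small on a whole interval.

**Theorem III.2.** *For any $A\ge0$, there is $t_0$ such that, if $t_0\le t\le\sqrt N$, every $(A,t)$-regular signal satisfies*
$$\kappa(f)\le M(0)^C\times\begin{cases}N^{(1-\beta)/2}&\text{if }\beta<1,\\ \log N&\text{if }\beta=1,\\ 1&\text{if }\beta>1.\end{cases}$$

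The first consequence is that, for $\beta>1$, the growth in Theorem III.1 is due to randomness. A deterministic signal with comparable energy at each scale can be uniformly well conditioned.

**Corollary III.3.** *Let $f[n]=\sum_k\omega_k^{\gamma}e^{i\omega_kn}$, where $k$ runs over the powers of $2$ in $[1,N/2]$. Then $\kappa(f)\le C$ if $1<\beta<2p+1$, and $\kappa(f)\le C\log N$ if $\beta=1$.*

The second consequence concerns arbitrary bounded signals.

**Corollary III.4.** *Let $f_0\in\mathcal A$ satisfy $\|f_0\|_\infty\le1$, and let $\sigma\in[1/N,1]$. With probability at least $1-N^{-c}$,*
$$\kappa(f_0+\sigma b_1)\le\sigma^{-C}e^{C\sqrt{\log N}}.$$

## IV. Stability for regular signals

In this section, $f$ is $(A,t)$-regular, with $t_0\le t\le\sqrt N$, and $g\in\mathcal A$ is arbitrary. We set
$$\delta_j=\big\||g\star\psi_j|-|f\star\psi_j|\big\|_2,\qquad \delta^2=\sum_j\delta_j^2 .$$
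Let $L_j=L(y_j)$ and $M_j=M(y_j)$. We write $X\lesssim_jX'$ for $X\le M_j^CX'$. This notation absorbs constants and powers of $L_j$. The function $L$ is nonincreasing and varies slowly:
$$L(y)\le L(y')+A\sqrt{\log\tfrac{1+y'}{1+y}}\qquad(y\le y').\tag{2}$$

### A. Holomorphic extension and division

To treat the finest scales like the others, we lower the real axis by $\lambda=L(0)$:
$$F(z)=F_f(z-i\lambda),\qquad G(z)=F_g(z-i\lambda).$$
The moduli are now sampled on the lines of heights $\ell_j=y_j+\lambda$. By (2), $y_j\le\ell_j\le CL_jy_j$. We define $R=G/F$ and
$$V=G'F-GF'=F^2R',$$
$$D(z,z')=G(z')F(z)-G(z)F(z')=F(z)F(z')\big(R(z')-R(z)\big).$$

Let $K\subset\mathbb C$ be the rectangle $[-2a,2a]\times[\frac14,2a+1]$, and let $K^+$ be $K$ enlarged by $\frac18$ on each side. For a linear combination $U$ of the $e^{i\omega_kz}$, $1\le k\le N$, we set
$$\|U\|_y^2=\int_0^N|U(x+iy)|^2dx,\qquad U_Y^*(x)=\sup_{x+YK^+}|U|.$$
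By Parseval's formula, for $y,u>0$,
$$e^{-2\pi u}\|U\|_y\le\|U\|_{y+u}\le e^{-2\pi u/N}\|U\|_y,\qquad \|U'\|_{2y}\le y^{-1}\|U\|_y.\tag{3}$$
By the mean value inequality on discs of radius $Y/16$, for $Y\le(a+1)N$,
$$\|U^*_Y\|_{L^2(0,N)}+Y^{1/2}\|U_Y^*\|_{L^\infty}\le C\|U\|_{Y/16}.\tag{4}$$

Regularity is used through the following lemma, proved in Appendix A.

**Lemma IV.1.** *Let $x\in\mathbb R$, $\lambda\le Y\le(a+1)N$ and $\tilde F(\zeta)=Y^sF(x+Y\zeta)$. There are points $\zeta_1,\dots,\zeta_m$, with $m\le C_0L(Y)$, such that, on $K^+$,*
$$|\tilde F|+|\tilde F'|\le M(Y)^C,\qquad |\tilde F(\zeta)|\ge M(Y)^{-C}\prod_{r=1}^m|\zeta-\zeta_r|.$$

Averaging the logarithm of the lower bound and using Jensen's inequality, we get
$$\int_{-1}^1|\tilde F(u+i)|^2du\ge M(Y)^{-C}.\tag{5}$$

The same averaging lets us divide by $F$. Let $\Pi(\zeta)=\prod_r\min(1,|\mathrm{Re}(\zeta-\zeta_r)|)$, and define $\Pi^\circ$ similarly with imaginary parts.

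**Division principle.** *If $U$ is holomorphic on a disc of fixed radius, and $|U|\le S\,\Pi^{-2}$ almost everywhere on it, then $|U|\le M(Y)^CS$ at the center. The same holds with $\Pi^\circ$.*

Indeed, $\log|U|$ is subharmonic, and the mean of $\log(1/\Pi)$ on the disc is at most $Cm$.

**Lemma IV.2.** *For $x,Y$ as in Lemma IV.1 and $z,z'\in x+YK$,*
$$|D(z,z')|\le M(Y)^C\,Y\,V^*_Y(x).$$

*Proof.* Let $z=x+Y\zeta$ and $z'=x+Y\zeta'$, with $\zeta,\zeta'\in K^+$. We integrate $R'=V/F^2$ from $z$ to $z'$, first horizontally, then vertically. For almost every pair, the path meets no zero of $F$, and
$$|D(z,z')|\le M(Y)^CYV_Y^*(x)\,\Pi^\circ(\zeta)^{-2}\,\Pi(\zeta')^{-2}.$$
We apply the division principle in each variable, on discs of radius $\frac18$. ∎

### B. A linear relation between consecutive scales

If $|G|=|F|$ on the line of height $\ell_j$, then
$$G(z)\overline{G(\bar z+2i\ell_j)}=F(z)\overline{F(\bar z+2i\ell_j)}\qquad\text{for all }z.$$
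This is the reformulation of [1]. If it also holds at scale $j+1$, we can eliminate $G(z)$. We then obtain $T_j=0$, where
$$T_j(z)=D(z,z+id_j),\qquad d_j=2(\ell_{j+1}-\ell_j)=2(a-1)y_j .$$
The next proposition, proved in Appendix B, is a quantitative version of this fact. We set
$$\tau_j=\ell_j^{p+s}\|T_j\|_{\ell_j},\qquad v(y)=y^{p+s+1}\|V\|_y,\qquad v_j=v(\ell_j/16).$$

**Proposition IV.3.** *There is a constant $\theta\in(0,1)$ such that, for all $j<J$,*
$$\tau_j\lesssim_j(\delta_j+\delta_{j+1})^\theta\,v_j^{1-\theta}.$$

### C. Propagation across scales

We now bound $V$ in terms of the $T_j$. When $T_j$ is small, $R$ is nearly periodic, with period $id_j$. We use this at a height $Y_j$ where the periods outnumber the zeros of $F$.

Let $Y_j=BL_jy_j$, where the constant $B$ is so large that
$$Y_j\ge16\ell_j,\qquad Y_j/d_j\ge8(C_0L_j+1).\tag{6}$$
By (2), $Y_j\le Y_{j+1}\le aY_j$ if $t_0$ is large enough. Let $j^*$ be the last index such that $Y_{j^*}\le N$. Then $j^*<J$ and $Y_{j^*}>N/a$.

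**Proposition IV.4.** *For all $j\le j^*$,*
$$v(Y_j)\lesssim_j\sum_{l=j}^{j^*}a^{-(l-j)/2}\tau_l.$$

*Proof.* In the first two steps, we fix $x$ and $l<j^*$, and use Lemma IV.1 with $Y=Y_l$. We write $S_l=(T_l)^*_{Y_l}$. By (3), (4) and (6), $\|S_l\|_{L^2}\le C\|T_l\|_{\ell_l}$.

*Step 1: choice of the next point.* For any $z\in x+i[Y_l,2Y_l]$, there is $z'\in x+i[Y_{l+1},2Y_{l+1}]$ such that
$$z'-z\in id_l\mathbb Z,\qquad |F(z')|\ge M_l^{-C}Y^{-s}.\tag{7}$$
Indeed, by (6), the second segment contains $m+1$ consecutive points of $z+id_l\mathbb Z$. In the variable $\zeta$, their spacing is $u=d_l/Y\asymp1/L_l$. The $m$-th finite difference of the monic polynomial $\prod_r(\zeta-\zeta_r)$ has modulus $m!\,u^m$. At one of these points, the polynomial therefore has modulus at least $m!(u/2)^m\ge e^{-2/u}\ge M_l^{-C}$.

*Step 2: passage from $z$ to $z'$.* Let $U(\xi)=D(z+\xi,z'+\xi)$, for $|\xi|\le Y/2$. By telescoping the increment of $R$, we write $U(\xi)$ as a sum of at most $CL_l$ terms
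$$\pm F(z+\xi)F(z'+\xi)\,\frac{T_l(w)}{F(w)F(w+id_l)}.$$
All the points involved lie in $x+YK$ and have real part $x+\mathrm{Re}\,\xi$. Hence $|U(\xi)|\lesssim_lS_l(x)\Pi(\xi/Y)^{-2}$. The division principle gives $|U|\lesssim_lS_l(x)$ for $|\xi|\le Y/4$, so $|U'(0)|\lesssim_lS_l(x)/Y$.

Differentiating $U(\xi)/(F(z+\xi)F(z'+\xi))$ at $0$, we find
$$F(z)^2R'(z')-V(z)=\frac{U'(0)F(z)F(z')-U(0)\big(F'(z)F(z')+F(z)F'(z')\big)}{F(z')^2}.$$
By (7), and with no lower bound on $|F(z)|$,
$$|F(z)^2R'(z')-V(z)|\lesssim_lS_l(x)/Y_l.\tag{8}$$

*Step 3: the coarsest scale.* Here $Y=Y_{j^*}$, $d=d_{j^*}$, $T=T_{j^*}$, and we use Lemma IV.1 with $x=0$. The rectangle $YK$ is wider than the period $N$.

By (6), the $u\in[\frac14,\frac12]$ such that $[u,u+d/Y]$ contains no $\mathrm{Im}\,\zeta_r$ form a set of measure at least $\frac18$. The function
$$u\mapsto\sum_r\Big(\log^+\frac1{|u-\mathrm{Im}\,\zeta_r|}+\log^+\frac1{|u+d/Y-\mathrm{Im}\,\zeta_r|}\Big)$$
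has integral at most $4m$, so it is at most $32m$ at some $u$ in this set. Let $y=uY$. Then $F$ has no zero in the strip $y\le\mathrm{Im}\,z\le y+d$, and $|F|\ge M_{j^*}^{-C}Y^{-s}$ on its boundary.

In this strip, $R'$ has a Fourier series without constant term. For every integer $k\ne0$, $|e^{-\omega_kd}-1|\ge1-e^{-\omega_1d}\ge c/L_{j^*}$. Therefore
$$\|R'\|_y\lesssim_{j^*}\|R'(\cdot+id)-R'\|_y=\Big\|\Big(\frac{T}{F\,F(\cdot+id)}\Big)'\Big\|_y\lesssim_{j^*}Y^{2s-1}\|T\|_{\ell_{j^*}},$$
where the last inequality uses (3). Since $V=F^2R'$ and $y\le Y/2$,
$$Y^{2s}\|V\|_{Y/2}\lesssim_{j^*}Y^{2s-1}\|T\|_{\ell_{j^*}}.\tag{9}$$
This proves the proposition for $j=j^*$.

*Step 4: summation.* Let $j<j^*$. Starting from $z_j=x+iY_j$, Step 1 provides points $z_{j+1},\dots,z_{j^*}$. We use (8) as it is for $l=j$. For $l>j$, we divide it by $F(z_l)^2$, which (7) bounds from below. Since $M_l\le M_j$, adding these inequalities gives
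$$Y_j^{2s}|V(x+iY_j)|\lesssim_j\sum_{l=j}^{j^*-1}Y_l^{2s-1}S_l(x)+Y_{j^*}^{2s}\sup_{x+i[Y_{j^*},2Y_{j^*}]}|V|.$$
By the mean value inequality, the last supremum has $L^2$ norm at most $C\|V\|_{Y_{j^*}/2}$. Taking $L^2$ norms and using (9),
$$v(Y_j)\lesssim_jY_j^{1-\gamma}\sum_{l=j}^{j^*}Y_l^{2s-1}\ell_l^{-p-s}\tau_l\lesssim_j\sum_{l=j}^{j^*}(y_j/y_l)^{1-\gamma}\tau_l .$$
We conclude because $1-\gamma\ge\frac12$. ∎

### D. From Hölder to Lipschitz stability

**Proposition IV.5.** *There is a constant $Q$ such that the sequence $\epsilon_j=M_j^{-Q}v_j$, $0\le j\le J$, satisfies $\|\epsilon\|_2\le C\delta$.*

*Proof.* Let $k=k(j)$ be the last index $k\le j^*$ such that $Y_k\le\ell_j/16$, or $0$ if there is none. Then $k\le j$ and $y_j\le CY_k\le CL_ky_k$. This has two consequences. Each value $k$ is taken at most $CM_k$ times. Also, by (2), $L_j\ge(1-\theta/2)L_k$ if $t_0$ is large enough.

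By (3), $v_j\lesssim_kv(Y_k)$. Indeed, if $\ell_j/16\ge Y_k$, the two heights are comparable and $\|V\|_y$ is nonincreasing. Otherwise, $k=0$ and we lose a factor $e^{2\pi Y_0}\le M_0^C$.

Propositions IV.3 and IV.4 now give, with $C$ independent of $Q$,
$$\epsilon_j\le M_k^{C+Q(1-\theta)-Q(1-\theta/2)}\sum_{l=k}^{j^*}a^{-(l-k)/2}(\delta_l+\delta_{l+1})^\theta\epsilon_l^{1-\theta}.$$
We choose $Q$ so that the exponent of $M_k$ is $-1$, which compensates for the multiplicity of $k$. By the inequalities of Young and Hölder, $\|\epsilon\|_2\le C\delta^\theta\|\epsilon\|_2^{1-\theta}$. As $\|\epsilon\|_2$ is finite, the result follows. ∎

### E. Proof of Theorem III.2

Let $\nu_l=\ell_l^{2s+1}V^*_{\ell_l}$. By (4),
$$\|\nu_l\|_{L^2}+y_l^{1/2}\|\nu_l\|_{L^\infty}\lesssim_ly_l^\gamma\epsilon_l.\tag{10}$$
By (5), for each $x$ and $l\le J$, there is $w_l\in[x-\ell_l,x+\ell_l]+i\ell_l$ such that $|F(w_l)|\ge M_l^{-C}\ell_l^{-s}$. Since $\ell_J\ge N$, we can choose $w_J$ independent of $x$ modulo $N$. Then $\alpha=R(w_J)$ is a constant.

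Lemma IV.2 gives $|R(w_l)-R(w_{l+1})|\lesssim_l\nu_l(x)$ and $|G-R(w_j)F|(x+i\ell_j)\lesssim_j\ell_j^{-s}\nu_j(x)$. Hence
$$|G-\alpha F|(x+i\ell_j)\le M_j^C\ell_j^{-s}\nu_j(x)+|F(x+i\ell_j)|\sum_{l\ge j}M_l^C\nu_l(x).$$
For $q\in(2,\infty]$, let
$$\Gamma_{j,q}=y_j^sN^{-1/q}\|F_f(\cdot+iy_j)\|_{L^q(0,N)}.$$
We take $L^2$ norms, using $\|F\nu\|_{L^2}\le\|F\|_{L^q}\|\nu\|_{L^2}^{1-2/q}\|\nu\|_{L^\infty}^{2/q}$ and (10). As $\|(g-\alpha f)\star\psi_j\|_2=y_j^p\|G-\alpha F\|_{\ell_j}$, we obtain
$$\|(g-\alpha f)\star\psi_j\|_2\le M_j^C\epsilon_j+\Gamma_{j,q}\sum_{l=j}^JM_l^C\Big(\frac{y_l}{y_j}\Big)^\gamma\Big(\frac N{y_l}\Big)^{1/q}\epsilon_l.\tag{11}$$
Moreover, $\big||\alpha|-1\big|\,\|Wf\|_2\le\delta+\|W(g-\alpha f)\|_2$, so
$$\min_\phi\|g-e^{i\phi}f\|_2\le C\delta+C\|W(g-\alpha f)\|_2.\tag{12}$$

We take $q=\infty$, for which $\Gamma_{j,\infty}\le M_j$ by (R1). Young's inequality and Proposition IV.5 give $\kappa(f)\le M(0)^C\sum_{l=0}^Ja^{l\gamma}$. This sum is of order $N^\gamma$, $\log N$ or $1$, according to the sign of $\gamma$. ∎

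## V. Application to three classes of signals

### A. Gaussian noises

The next proposition is proved in Appendix C.

**Proposition V.1.** *There are constants $A,t_1$ with the following property. Let $t_1\le t\le\sqrt N$, and let $f_0\in\mathcal A$ satisfy $|F_{f_0}(x+iy)|\le\frac12e^t(1+y)^{-s}$ for all $x$ and all $y\ge0$. Then $f_0+b_\beta$ is $(A,t)$-regular with probability at least $1-Ce^{-ct^2}$.*

*Proof of the upper bounds in Theorem III.1.* We take $f_0=0$. If $\beta\ge1$, we apply Theorem III.2 with $t=\sqrt{\log N}$.

If $\beta<1$, we take for $t$ a large constant depending on $\varepsilon$. We use (11) with $q=2/\gamma$ and $\epsilon_l\le C\delta$. By the definition of $M$,
$$\sum_jM_j^C\le Ce^{Ct}N^\gamma,\qquad \sum_lM_l^C(y_l/N)^{\gamma/2}\le Ce^{Ct}.$$
Summing (11) over $j$ and using (12), we get
$$\kappa(b_\beta)\le Ce^{Ct}N^\gamma\Big(1+\sum_jy_j^{-\gamma}\Gamma_{j,q}\Big).$$
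By (1), $F_{b_\beta}(x+iy_j)$ has variance at most $Cy_j^{-2s}$, so $\mathbb E\,\Gamma_{j,q}\le C$. The last sum thus has bounded expectation, and Markov's inequality concludes. ∎

### B. Weierstrass functions

*Proof of Corollary III.3.* Here $F_f(z)=\sum\omega_k^se^{i\omega_kz}$, the sum being over powers of $2$. Hence $|F_f(x+iy)|\le C(1+y)^{-s}$.

Let $1\le y\le N$, and choose a frequency $\omega$ of this sum with $\omega y\in[\pi/2,2\pi]$. Let $\varphi$ be a Schwartz function such that $\int\varphi(u)e^{i\xi u}du$ equals $1$ at $\xi=1$ and vanishes outside $(\frac12,2)$. Then
$$\Big|\int F_f(x+u/\omega+iy)\varphi(u)\,du\Big|=\omega^se^{-\omega y}\ge cy^{-s}.$$
Since the tails of $\varphi$ are small, $|F_f(x+u+iy)|\ge cy^{-s}$ for some $|u|\le Cy$. By the two-constants inequality (14) of Appendix B, the same holds for some $|u|\le y$, with a smaller $c$. So $f$ is $(0,t)$-regular for a constant $t$, and Theorem III.2 applies. ∎

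### C. Bounded signals with added pink noise

*Proof of Corollary III.4.* Here $s=p$. The trigonometric polynomial interpolating $f_0$ is bounded by $C$, by formula (15) of Appendix B. The function $F_{f_0}(\cdot+iy)$ is its convolution with a constant multiple of $u\mapsto(y-iu)^{-p-1}$, whose $L^1$ norm is $Cy^{-p}$. For $y\le1$, we also have $\sup|F_{f_0}(\cdot+iy)|\le e^\pi\sup|F_{f_0}(\cdot+i)|$, by the maximum principle for $e^{-i\pi z}F_{f_0}$.

Thus $|F_{f_0}(x+iy)|\le C(1+y)^{-p}$. We apply Proposition V.1 to $f_0/\sigma$, with $t=\log(1/\sigma)+\sqrt{\log N}$, and then Theorem III.2. ∎

## VI. Two sources of instability

We now prove the lower bounds of Theorem III.1. We only assume that $\hat\psi(\omega)=\omega^p\phi(\omega)$, where $\phi$ is entire and, for some $q\ge1$,
$$|\phi(\zeta)|\le Ce^{C|\zeta|^q}\ \text{ on }\mathbb C,\qquad |\phi(\zeta)|\le Ce^{-c|\zeta|^q}\ \text{ if }|\arg\zeta|\le c.\tag{13}$$
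This covers Cauchy wavelets, Laplacian wavelets $\omega^2e^{1-\omega^2}$, and Morlet wavelets $e^{-P(\omega-1)^2}-e^{-P}e^{-P\omega^2}$ with $P>0$. We write $b=b_\beta$.

### A. A slow modulation

Let $\beta<1$, and rescale $b$ so that $\hat b[k]=X_k(k+1)^{-\beta/2}$. Following the principle of [2], we modulate $b$ by a slow phase. We set $\hat g[1]=0$ and $\hat g[k+1]=\hat b[k]$ for $1\le k<N/2$.

By (13), $|u\hat\psi'(u)|\le C\min(u^p,1/u)$, so $\sum_j|\hat\psi_j[k+1]-\hat\psi_j[k]|^2\le Ck^{-2}$. Comparing $g\star\psi_j[n]$ with $e^{i\omega_1n}\,b\star\psi_j[n]$, we obtain
$$N\big\||Wg|-|Wb|\big\|_2^2\le C\sum_kk^{-2}|\hat b[k]|^2+C|\hat b[N/2]|^2 .$$
The right-hand side has bounded expectation. On the other hand,
$$N\min_{|\alpha|=1}\|g-\alpha b\|_2^2\ge\sum_k|\hat b[k]|^2-2\Big|\sum_k\hat b[k]\overline{\hat b[k+1]}\Big|.$$
The first sum has mean of order $N^{1-\beta}$, the second is centered, and both have variance $O(N^{1-\beta})$. The inequalities of Markov and Chebyshev give the lower bound in part 1.

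### B. An isolated burst

The next lemma, proved in Appendix D, constructs the burst and bounds the probability of seeing it at a given place. Time indices are taken modulo $N$.

**Lemma VI.1.** *There is a constant $B'$ with the following property. Let $m$ be an integer with $C\le m\le\log N$, and let*
$$\Omega=\{(j,n):\ y_j^q\le B'm,\ |n|\le B'm\}.$$
*There is $h\in\mathcal A$, with $\|h\|_2\asymp1$ and frequencies $\omega_k$ in $[1,2]$, such that*
$$\|Wh\|_{\ell^2(\Omega^c)}\le e^{-m},\qquad \mathbb P\big(\|Wb-Wh\|_{\ell^2(\Omega)}\le e^{-m}\big)\ge e^{-C_1m^2}.$$

Let $s'=\min(1,2s)$ and $S=\lfloor N^{s'/4}\rfloor$. We take $m=\lfloor c\sqrt{\log N}\rfloor$, with $c$ so small that $e^{-C_1m^2}\ge N^{-s'/8}$. We look for the burst at the times $n_r=r\lfloor N/S\rfloor$, $0\le r<S$. The Gaussian vectors
$$Z_r=(b\star\psi_j[n_r+n])_{(j,n)\in\Omega}$$
all have the same law. Let us show that they are nearly independent.

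Set $u_{j,n}(\omega)=y_j^p\phi(y_j\omega)e^{in\omega}$. For $r\ne r'$, the covariances between $Z_r$ and $Z_{r'}$ are
$$\sum_k\mu_k\,u_{j,n}(\omega_k)\overline{u_{j',n'}(\omega_k)}\,e^{i\omega_k(n_r-n_{r'})}.$$
The partial sums of the last exponential are bounded by $CS$. The sequence $\mu_k$ is unimodal and bounded by $CN^{-s'}$. The $u_{j,n}$ and their derivatives are bounded by $m^C$ on $[0,\pi]$. By summation by parts, these covariances are at most $m^CSN^{-s'}$.

Let $\Sigma$ be the covariance of $Z=(Z_r)_r$, and $\Sigma_0$ its block diagonal part. Since $|\Omega|\le m^2$, we have $\|\Sigma-\Sigma_0\|\le m^CS^2N^{-s'}$ in operator norm. We realize $Z=\Sigma^{1/2}\xi$ and $Z^0=\Sigma_0^{1/2}\xi$ with the same standard Gaussian vector $\xi$. The inequality $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|^2\le\|\Sigma-\Sigma_0\|$ [13, Theorem X.1.1] gives
$$\mathbb E\|Z-Z^0\|_2^2\le m^CS^3N^{-s'}\le m^CN^{-s'/4}.$$
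So $\|Z-Z^0\|_2\le e^{-m}$ with probability at least $1-N^{-c}$.

The blocks of $Z^0$ are independent. One of them is within $e^{-m}$ of $Wh|_\Omega$, except with probability at most $\exp(-SN^{-s'/8})$. With probability at least $1-N^{-c}$, there is therefore an $r$ such that $\|Z_r-Wh|_\Omega\|_2\le2e^{-m}$.

We change the sign of this burst: let $h_r=h[\cdot-n_r]$ and $g=b-2h_r$. On the translate of $\Omega$,
$$\big||Wg|-|Wb|\big|\le|Wg+Wb|=2|Wb-Wh_r|.$$
Elsewhere, the left-hand side is at most $2|Wh_r|$. Hence $\||Wg|-|Wb|\|_2\le6e^{-m}$.

Finally, each $\langle b,h_r\rangle$ is Gaussian with bounded variance. With probability $1-O(1/N)$, they are all at most $\log N$ in modulus, while $\|b\|_2^2\ge cN$. Then
$$\mathrm{dist}(g,\mathbb Cb)=2\,\mathrm{dist}(h_r,\mathbb Cb)\ge\|h\|_2\ge c .$$
So $\kappa(b)\ge ce^m$, which completes the proof of Theorem III.1. ∎

## VII. Conclusion

For Cauchy wavelets, the condition number of a $1/f^\beta$ noise is polynomial in $N$ for $\beta<1$. From $\beta=1$ on, it is smaller than any power of $N$ and larger than any power of $\log N$. The ratio observed in [1] is thus not bounded in the worst case, including for the Morlet wavelets used there. This does not contradict those experiments, where the measurement errors are random.

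We have not proved the upper bounds for Morlet wavelets, since our argument needs all scales to be restrictions of one holomorphic function. We also do not know whether $\log\kappa(b_\beta)/\sqrt{\log N}$ converges when $\beta\ge1$.

## Appendix A. Proof of Lemma IV.1

We first show that $|F(x+iy)|\le M(y)^Cy^{-s}$ for all $y>0$. For $y\ge2\lambda$, this follows from (R1) and (2). For $y\le2\lambda$, (R1) and the maximum principle for $e^{-i\pi z}F_f$ in the lower half-plane give $|F|\le e^{(1+\pi)\lambda}$. This is enough, because $\lambda\le CL(y)$ by (2).

Next, if $t_0\ge y_0$, there is $j$ such that $\lambda\le y_j\le N$ and $Y/(a^2+a)\le y_j\le aY$. Indeed, we take the first $y_j\ge Y$ if $Y\le N/a$, and $j=J-1$ otherwise. By (R2), $|\tilde F(\zeta_0)|\ge M(Y)^{-C}$ at some point $\zeta_0$ of the fixed rectangle $K_0=[-a,a]\times[1/(a^2+a),a+1]$.

We fix discs $\Delta_1\Subset\Delta_2\Subset\Delta_3$, relatively compact in the upper half-plane, with $K^+\cup K_0\subset\Delta_1$. On $\Delta_3$, $|\tilde F|\le M(Y)^C$. With Cauchy's estimate, this gives the upper bounds.

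By Jensen's formula at $\zeta_0$, $\tilde F$ has $m\le C_0L(Y)$ zeros $\zeta_r$ in $\Delta_2$. Let $\mathcal B$ be the Blaschke product of $\Delta_2$ with these zeros. The function $\tilde F/\mathcal B$ has no zero in $\Delta_2$, is bounded by $M(Y)^C$ there, and has modulus at least $M(Y)^{-C}$ at $\zeta_0$. Harnack's inequality, applied to $\log(M(Y)^C/|\tilde F/\mathcal B|)$, gives $|\tilde F/\mathcal B|\ge M(Y)^{-C}$ on $\Delta_1$. Finally, $|\mathcal B(\zeta)|\ge c^m\prod_r|\zeta-\zeta_r|$. ∎

## Appendix B. Proof of Proposition IV.3

We use the two-constants theorem [11] in the following form. Let $O$ be an open rectangle, $I\subset O$ a compact segment, and $K'\subset O$ a compact set. For $U$ holomorphic in $O$,
$$\sup_{K'}|U|\le C\|U\|_{L^1(I)}^\vartheta\,\sup_O|U|^{1-\vartheta}.\tag{14}$$
The constants $C$ and $\vartheta\in(0,1)$ depend only on an upper bound for the diameter of $O$, and on lower bounds for $|I|$ and for the distance from $I\cup K'$ to $\partial O$. The usual statement has $\sup_I|U|$ in place of the $L^1$ norm. It implies (14), because Cauchy's estimate on $U'$ gives $\sup_I|U|^2\le C\|U\|_{L^1(I)}\sup_O|U|$.

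We also need to pass from samples to integrals. Let $\Phi(u)=\min(u^2,u)$.

**Lemma B.1.** *Let $U_0,U_1$ be linear combinations of the $e^{i\omega_kx}$, $1\le k\le N/2$, with $|U_0|\le M$ on $\mathbb R$ and $M\ge1$. Set $E=|U_1|^2-|U_0|^2$ and $\Delta_n=|U_1(n)|-|U_0(n)|$. Then*
$$\int_0^N\Phi(|E|)\le CM^4\sum_{n=0}^{N-1}\Delta_n^2 .$$

*Proof.* The frequencies of $E$ lie in $(-\pi,\pi)$. Hence $E(x)=\sum_{n=0}^{N-1}E(n)\mathcal D(x-n)$, where $\mathcal D(x)=\frac1N\sum_{|k|<N/2}e^{i\omega_kx}$. The decomposition $E(n)=2|U_0(n)|\Delta_n+\Delta_n^2$ yields $E=E^{(1)}+E^{(2)}$, with $\|E^{(1)}\|_{L^2}\le2M\|\Delta\|_2$.

The function $E^{(2)}$ is a partial Fourier sum of a measure of mass $\|\Delta\|_2^2$. By Kolmogorov's weak type inequality [12], $|\{|E^{(2)}|>u\}|\le C\|\Delta\|_2^2/u$ for all $u>0$. Therefore
$$\int_0^N\min(|E|,1)^2\le CM^2\|\Delta\|_2^2 .$$

To handle large values, let $\varphi$ be a Schwartz function whose Fourier transform equals $1$ on $[0,\pi]$ and is supported in $(-\pi,2\pi)$. By Poisson's formula,
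$$U_1(x)=\sum_{n\in\mathbb Z}U_1(n)\varphi(x-n).\tag{15}$$
So $|U_1|\le CM+w$, where $w(x)=\sum_n|\Delta_n||\varphi(x-n)|$ satisfies $\|w\|_{L^2(0,N)}\le C\|\Delta\|_2$. Then $\Phi(|E|)\le CM^2\min(|E|,1)^2+2w^2$, and we integrate. ∎

*Proof of the proposition.* We fix $x$ and $j$. We write $\ell=\ell_j$, $\rho=\ell_{j+1}/\ell_j\in[1,a]$, and $\lesssim$ for $\lesssim_j$. Let
$$\tilde F(\zeta)=\ell^sF(x+\ell\zeta),\qquad \tilde G(\zeta)=\ell^sG(x+\ell\zeta),\qquad \tilde T(\zeta)=\ell^{2s}T_j(x+\ell\zeta).$$
For $r\in\{1,\rho\}$, let $I_r=[-1,1]+ir$ and $O_r=(-2,2)\times(\frac14,2r-\frac14)\subset K$. The entire function
$$E_r(\zeta)=\tilde G(\zeta)\overline{\tilde G(\bar\zeta+2ir)}-\tilde F(\zeta)\overline{\tilde F(\bar\zeta+2ir)}$$
equals $|\tilde G|^2-|\tilde F|^2$ on $I_r$. We set
$$\Lambda=\sum_r\|E_r\|_{L^1(I_r)},\qquad \eta=\min(\Lambda,\sqrt\Lambda),\qquad \nu=\ell^{2s+1}V_\ell^*(x).$$
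We claim that
$$|\tilde T(i)|\lesssim\eta^\theta\nu^{1-\theta}.\tag{16}$$
Lemma IV.2 gives $|\tilde T(i)|\lesssim\nu$, so we may assume $\eta<\nu$.

*A priori bounds.* By (5) and Lemma IV.2, there is $\alpha\in\mathbb C$ such that $|\tilde G-\alpha\tilde F|\lesssim\nu$ on $K$. The squared norms of $\tilde G$ and $\tilde F$ in $L^2(I_1)$ differ by at most $\Lambda$. By (5), the norms themselves differ by $\lesssim\eta$, and thus $||\alpha|-1|\lesssim\nu$. We may therefore assume $|\alpha|=1$. It follows that
$$|\tilde G|\lesssim1+\nu\ \text{ on }K,\qquad |E_r|\lesssim\nu+\nu^2\ \text{ on }O_r .$$

*First estimate.* For $|\zeta-i|\le\frac12$, let $z=\bar\zeta+2i$ and $z'=\bar\zeta+2i\rho$. Expanding the right-hand side shows that
$$\overline{\tilde F(\zeta)}\,\tilde T(z)=\tilde G(z)\overline{E_\rho(\zeta)}-\tilde G(z')\overline{E_1(\zeta)} .$$
We bound $E_1$ and $E_\rho$ on this disc by (14). Since $\mathrm{Re}\,z=\mathrm{Re}\,\zeta$, the division principle applies, and gives
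$$|\tilde T(i)|\lesssim(1+\nu)\,\Lambda^\vartheta(\nu+\nu^2)^{1-\vartheta}.\tag{17}$$

*Second estimate.* We have $\|\tilde G\|_{L^1(I_1)}\lesssim1+\eta$. We apply (14) to $\tilde G$ in $O_\rho$, at the points $i$ and $(2\rho-1)i$. The definition of $\tilde T$ then gives
$$|\tilde T(i)|\lesssim(1+\eta)^\vartheta(1+\nu)^{1-\vartheta}.\tag{18}$$

*Proof of (16).* If $\nu\le1$, then $\Lambda=\eta$, and (17) gives $|\tilde T(i)|\lesssim\eta^\vartheta\nu^{1-\vartheta}$. If $\eta\ge1$, (18) gives the same bound. If $\eta<1<\nu$, the two estimates read $\eta^\vartheta\nu^3$ and $\nu^{1-\vartheta}$. Their geometric mean, with weights $\vartheta/4$ and $1-\vartheta/4$, is at most $\eta^{\vartheta^2/4}\nu^{1-\vartheta^2/4}$. As $\eta<\nu$, (16) holds in all three cases with $\theta=\vartheta^2/4$.

*Integration in $x$.* The $L^2(0,N)$ norm of $\tilde T(i)$ is $\ell^\gamma\tau_j$, and $\|\nu\|_{L^2}\le C\ell^\gamma v_j$ by (4). We have $\eta^2=\Phi(\Lambda)$, and $\Phi$ is within a factor $2$ of the convex function $u^2/(1+u)$. Jensen's inequality and Lemma B.1, on the lines of heights $\ell_j$ and $\ell_{j+1}$, give
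$$\|\eta\|_{L^2}\lesssim\ell^sy_j^{-p}(\delta_j+\delta_{j+1})\lesssim\ell^\gamma(\delta_j+\delta_{j+1}).$$
The proposition follows from (16) and Hölder's inequality. ∎

## Appendix C. Proof of Proposition V.1

In this proof, the constants do not depend on $A$.

*Condition (R1).* By (1), $F_{b_\beta}(x+iy)$ has variance at most $C(1+y)^{-2s}$ for $y\ge-\frac12$. Consider a disc of radius $(1+y)/8$, centered at height $y\in[0,N]$. The function $\exp(c(1+y)^{2s}|F_{b_\beta}|^2)$ is subharmonic. If $c$ is small, its expectation is at most $2$ at each point of the doubled disc. Its supremum on the disc thus has expectation at most $8$, and
$$\mathbb P\big(\sup|F_{b_\beta}|>u(1+y)^{-s}\big)\le8e^{-cu^2}.$$

Modulo $N$, the band $2^r\le1+y\le2^{r+1}$, $y\le N$, is covered by $CN2^{-r}$ such discs. Since $M\ge L$, the bound $|F_{b_\beta}|\le c'M(y)(1+y)^{-s}$ holds for $0\le y\le N$, for any fixed $c'$, except with probability
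$$Ce^{-ct^2}\sum_{2^r\le N+1}N2^{-r}\min\big(1,(N2^{-r-1})^{-cA^2}\big).$$
This is at most $Ce^{-ct^2}$ if $cA^2\ge2$. For $y\ge N$, the maximum principle gives $|F_{b_\beta}(x+iy)|\le e^{-\omega_1(y-N)}\sup|F_{b_\beta}(\cdot+iN)|$. If $c'$ is small enough, (R1) follows.

*Condition (R2).* Let $y\le N$, let $m$ be an integer with $1\le m\le y/80$, and set $u=y/(20m)\ge4$. Let $\Sigma$ be the covariance of $(F_{b_\beta}(x+lu+iy))_{0\le l<m}$. Its smallest eigenvalue is the minimum of
$$\sum_k\mu_ke^{-2\omega_ky}\,|P(\omega_ku)|^2,\qquad P(\omega)=\sum_{l<m}\xi_le^{il\omega},\quad \|\xi\|_2=1.$$
We keep the $k$ such that $\omega_ku\in[\pi,4\pi]$. They satisfy $k\le N/2$ and $\mu_ke^{-2\omega_ky}\ge cN^{-1}u^{1-2s}e^{-160\pi m}$.

The points $\omega_ku$ have spacing $2\pi u/N\le1/(2m)$, and $\|P'\|_{L^2}\le m\|P\|_{L^2}$ over a period. So $P$ differs from the step function built on these points by at most $\frac12\|P\|_{L^2}$. Hence $\sum|P(\omega_ku)|^2\ge cN/u$, and
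$$\Sigma\succeq e^{-C_2m}y^{-2s}\,\mathrm{Id},$$
where we may assume $C_2\ge80$.

Now let $y=y_j\in[L(0),N]$ and $m=\lfloor L_j/C_2\rfloor$, which is admissible if $t_1\ge C_2$. The density of a complex Gaussian vector is at most $\pi^{-m}/\det\Sigma$, whatever its mean. The probability that $|F_{f_0+b_\beta}|\le M_j^{-1}y^{-s}$ at all $m$ points is therefore at most
$$e^{(C_2m-2L_j)m}\le e^{-cL_j^2}.$$
We let $x$ run over a grid of mesh at most $y_j$, with at most $2N/y_j$ points per period. Every interval of length $2y_j$ contains one of the corresponding sets of $m$ points. So (R2) fails with probability at most $\sum_j(2N/y_j)e^{-cL_j^2}$, which is at most $Ce^{-ct^2}$ if $cA^2\ge2$. ∎

## Appendix D. Proof of Lemma VI.1

*The burst.* Fix a smooth probability density on $[-1,1]$, and rescale it to $[-\frac1{10m},\frac1{10m}]$. Let $\chi$ be the indicator of $[1.2,1.8]$, convolved with $m$ copies of this density. Then $0\le\chi\le1$, $\chi$ is supported in $[1,2]$, $\chi=1$ on $[1.3,1.7]$, and $|\chi^{(r)}|\le(Cm)^r$ for $r\le m$. We set $\hat h[k]=\chi(\omega_k)$.

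By Poisson's formula, $h\star\psi_j[n]=\sum_{r\in\mathbb Z}H_j(n+rN)$, where
$$H_j(x)=\frac1{2\pi}\int\chi(\omega)\hat\psi(y_j\omega)e^{i\omega x}d\omega .$$
We integrate by parts $m$ times, and bound the derivatives of $\hat\psi(y_j\cdot)$ by (13) and Cauchy's estimates. This gives
$$|H_j(x)|\le Ce^{-cy_j^q}\min\big(1,(Cm/|x|)^m\big).$$
If $B'$ is large, the $\ell^1$ norm of $Wh$ outside $\Omega$ is at most $Cme^{-2m}\le e^{-m}$. So is its $\ell^2$ norm.

*Reduction to a centered event.* Subtracting $h$ from $b$ translates $(X_k)$ by a vector $w$, with $\|w\|_2^2=\frac1N\sum_k\chi(\omega_k)^2\omega_{k+1}^\beta\le C$. For a symmetric set $\mathcal S$, $\mathbb P(X-w\in\mathcal S)\ge e^{-\|w\|_2^2}\,\mathbb P(X\in\mathcal S)$. It is thus enough to show that $Z=Wb|_\Omega$ satisfies $\mathbb P(\|Z\|_2\le e^{-m})\ge e^{-Cm^2}$.

*The centered event.* The entries of $Z$ are $\sum_k\sqrt{\mu_k}X_ku_{j,n}(\omega_k)$, where $u_{j,n}(\omega)=y_j^p\phi(y_j\omega)e^{in\omega}$. The measure $\mu$ with mass $\mu_k$ at $\omega_k$ has bounded total mass, because $s>0$.

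By (13), for $(j,n)\in\Omega$, $|u_{j,n}|\le e^{Cm}$ on the disc $|\omega|\le2\pi$. Truncating the Taylor series, we approximate $u_{j,n}$ on $[0,\pi]$, within $e^{-2m}$, by a polynomial of degree less than $C_3m$.

We project each $u_{j,n}$ orthogonally, in $L^2(\mu)$, onto the space of these polynomials. This splits $Z$ into independent vectors $Z'$ and $Z''$. The remainder satisfies $\mathbb E\|Z''\|_2^2\le Cm^2e^{-4m}$, so $\|Z''\|_2\le e^{-m}/2$ with probability at least $\frac12$.

The vector $Z'$ is a linear function of at most $\lceil C_3m\rceil$ independent standard complex Gaussian variables $\xi_l$. Since $|u_{j,n}|\le m^C$ on $[0,\pi]$, we have $\|Z'\|_2\le m^C\max_l|\xi_l|$. All the $|\xi_l|$ are at most $e^{-2m}$ with probability at least $(e^{-4m}/2)^{\lceil C_3m\rceil}$, and then $\|Z'\|_2\le e^{-m}/2$. ∎
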